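# Stochastic Convex Optimization with Unknown Non-Stationary Noise via Iterative Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic optimization with non-stationary noise, the $t$-th of $T$ gradient queries has an unknown second moment $m_t^2$. Step sizes tuned to these levels give error $O(H/\sqrt T)$, where $H$ is the harmonic mean of the $m_t$. Under a regularity condition, Zhang, Lin, Das, Sra and Jadbabaie matched this baseline without knowing the levels, after adding to each level a floor of relative size about $T^{-1/9}$. They asked whether some threshold prevents adaptive methods from reaching the baseline. We answer this question. For symmetric noise there is no threshold: a method built on the iterative truncation of Liang and Yuan reaches the baseline up to logarithmic factors, for arbitrary levels and in every dimension. It is optimal up to $O(\sqrt{\ln T})$ for every multiset of levels. Without symmetry, under the original regularity condition, there is a threshold and its order is exactly $T^{-1/6}$.

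## 1 Introduction

This paper is about minimizing a convex function from stochastic gradients whose quality changes from query to query. The $t$-th gradient has second moment $m_t^2$, and the algorithm is not told these levels. The error of AdaGrad is governed by their root mean square. If the levels were known, step sizes proportional to $1/m_t$ would replace the root mean square by the harmonic mean, which can be arbitrarily smaller.

Zhang et al. (2020) introduced this model after observing that gradient noise in neural network training varies by orders of magnitude. They called the harmonic-mean rate the *idealized baseline*. Assuming bounded variation and bounded fourth moments, they showed that a variant of RMSProp attains it once every level is raised by a floor. Their Section 7 asks whether the remaining gap can be reduced, or whether a threshold keeps adaptive methods away from the baseline. It also asks about noise levels that depend on the iterate.

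Our starting point is that the same harmonic mean occurs in a static problem. Liang and Yuan (2020) estimate the common mean of Gaussians with unknown variances by repeatedly averaging the samples truncated around the current estimate. They bound the error by a harmonic mean of the standard deviations, and they never estimate a variance. The reason is that truncation around the true mean has no bias, while truncation around any other point pulls toward the true mean.

Two obstacles separate this from optimization. The gradient changes with the iterate, so the estimation errors have to cancel across iterates. The accurate queries may also arrive at any time, so the number of queries spent at an iterate has to depend on the data. We deal with both by making iterative truncation report a certified error radius that is unchanged when the data are reflected. Stopping on that radius creates no bias.

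### 1.1 Main Results

**Problem Setup.** Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with a minimizer $x^\star$ in a known ball $\mathcal X$ of radius $R$. At time $t=1,\dots,T$ the algorithm picks $x_t$ and receives $g_t$. Given the past, the law of $g_t$ is determined by $t$ and $x_t$, and for every query point it satisfies
$$\mathbb E g_t=\nabla f(x_t),\qquad \mathbb E\|g_t\|^2=m_t^2>0 .$$
The noise is $\xi_t=g_t-\nabla f(x_t)$, and the error of a point is $\Delta(x)=f(x)-f(x^\star)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We consider two separate conditions.

- **Symmetric noise.** For every time and query point, $\xi_t$ and $-\xi_t$ have the same law. The levels are arbitrary.
- **Regular noise** (Assumption 2 of Zhang et al.). For a known $M$ and every query point,
$$m_t\le M,\qquad \mathbb E\big(\|g_t\|^2-m_t^2\big)^2\le M^4,\qquad \sum_{t<T}|m_{t+1}^2-m_t^2|\le 4M^2 .$$

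Let $m_{(k)}$ be the $k$-th smallest level, and put
$$H_\tau=\frac{T}{\sum_t 1/(m_t+\tau)},\qquad H=H_0,\qquad \Phi=\min\Big\{m_{(1)},\ \min_k \frac{m_{(k)}\sqrt T}{k}\Big\}.$$
The idealized baseline is of order $RH/\sqrt T$. For regular noise, Theorem 3 of Zhang et al. gives error $O(RH_\tau/\sqrt T)$ with probability $1/2$, with the floor $\tau=2MT^{-1/9}(\ln T)^{1/3}$.

**Upper bounds.** Our first result concerns the method based on iterative truncation.

**Theorem 1.** *Let the noise be symmetric and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies*
$$\Delta(\hat x)\lesssim R\,\Phi\sqrt{\ln(T/\delta)\ln(1/\delta)} .$$

The algorithm is given only $\mathcal X$, $T$ and $\delta$. Since $\sum_k 1/m_{(k)}\le(1+\ln T)\max_k k/m_{(k)}$, we have $\Phi\le(1+\ln T)H/\sqrt T$. So the baseline is reached up to a factor $(\ln T)^{3/2}$, with no floor and no dependence on $d$. Proposition 5 extends this to levels that depend on the iterate.

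Without symmetry, we lower the floor.

**Theorem 2.** *Let the noise be regular, $T\ge3$, and $\tau=MT^{-1/6}$. With probability at least $0.9$, the output of Algorithm 3 satisfies $\Delta(\hat x)\lesssim RH_\tau/\sqrt T$.*

Zhang et al. reach the exponent $1/6$ only under an additional concentration assumption.

**Lower bounds.** Both lower bounds hold in dimension one and allow randomized algorithms.

**Theorem 3.** *Fix any multiset of $T$ positive levels and any algorithm, which may know the multiset. There is an instance with symmetric noise, having these levels in some order, on which $\Delta(\hat x)\gtrsim R\Phi$ with probability at least $2/3$.*

**Theorem 4.** *Let $T$ be large enough, $2\le\kappa\le T^{1/16}$, and $\tau=\kappa^{-4/3}MT^{-1/6}$. For any algorithm there is an instance with regular noise on which $\Delta(\hat x)\gtrsim\kappa RH_\tau/\sqrt T$ with probability at least $2/3$.*

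Since $H_\tau$ increases with $\tau$, Theorems 2 and 4 show that the guarantee $O(RH_\tau/\sqrt T)$ is achievable for all regular noise if and only if $\tau\gtrsim MT^{-1/6}$. Theorem 4 also shows that symmetry cannot be dropped from Theorem 1. The table summarizes the bounds at constant confidence.

| Noise | Previous upper bound | New upper bound | New lower bound |
|---|---|---|---|
| Symmetric | $R(\sum_t m_t^2)^{1/2}/T$ | $R\Phi\sqrt{\ln T}$ | $R\Phi$ |
| Regular | floor $MT^{-1/9}(\ln T)^{1/3}$ | floor $MT^{-1/6}$ | floor $MT^{-1/6}$ |

## 2 Related Work

**Non-stationary noise.** The closest work is Zhang et al. (2020). We know of no later improvement of their floor and no earlier lower bound for it. The root-mean-square guarantee is that of AdaGrad (McMahan and Streeter, 2010; Duchi et al., 2011). Algorithm 2 samples at a point until the gradient norm is resolved and then weights the point by the inverse squared norm. This design is due to Levy (2017), who assumes a uniform bound on the stochastic gradients. Algorithm 3 omits the square root from RMSProp, as Mukkamala and Hein (2017) did for strongly convex losses.

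**Entangled mean estimation.** The static problem was introduced by Chierichetti et al. (2014). The iteration and the halving of widths in Algorithm 1 come from Liang and Yuan (2020), whose bound $\sigma_{(k)}\sqrt{n\ln n}/k$ is the static counterpart of Theorem 1. From both papers we take the idea of proving lower bounds with randomly drawn hidden noise levels. Xia (2019) gives a harmonic-mean bound for the median. Devroye et al. (2023) and Compton and Valiant (2024) use data-driven confidence intervals, and the latter obtain faster rates for Gaussians. Diakonikolas et al. (2025) treat high dimensions, and Compton and Schramm (2026) treat regression. None of these problems has adaptive queries.

**Clipping and symmetric noise.** The fixed points of iterative truncation minimize the loss of Huber (1964). Karimireddy et al. (2021) use the vector iteration for Byzantine-robust aggregation. Lemma 6 is a local strong convexity property of the kind used by d'Orsi et al. (2021). Symmetry is known to control the bias of clipping and medians in optimization (Chen et al., 2020; Jakovetić et al., 2023; Puchkin et al., 2024). Those works address privacy or heavy tails, and do not adapt to a sequence of noise levels. Hiding a mean in rare large values, as in Theorem 4, is a standard device (see Devroye et al., 2016).

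## 3 Upper Bounds

Clipping each gradient separately is not enough when $d\ge2$. Even under symmetric noise, the mean of the clipped vector need not be parallel to the gradient. We therefore collect several samples at one point and truncate them around their own center.

Let $\psi_\theta$ be the projection onto the ball of radius $\theta$ around the origin. For samples $y_1,\dots,y_n$, define
$$\Psi_\theta(c)=\sum_{i=1}^n\psi_\theta(y_i-c),\qquad \lambda=1+\sqrt{2\ln(3T^3/\delta)}\ \ge 2 .$$
Then $c+\Psi_\theta(c)/n$ is the average of the samples truncated to the ball of radius $\theta$ around $c$.

> **Algorithm 1: Iterative truncation with certificates**
>
> Given $y_1,\dots,y_n$, let $c$ be their mean and set $\theta=1+2\max_{i,j}\|y_i-y_j\|$. Repeat the following stage.
>
> 1. Apply $c\leftarrow c+\Psi_\theta(c)/n$ a total of $n$ times.
> 2. Let $N=\#\{i:\|y_i-c\|\le\theta/2\}$. If $N\le4\lambda\sqrt n$ or $\|\Psi_\theta(c)\|>\lambda\theta\sqrt n$, halt.
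> 3. Emit the *certificate* $(c,r)$ with $r=2\lambda\theta\sqrt n/N$. Then halve $\theta$.

Both optimization methods use the AdaGrad step. Starting from the center $z_1$ of $\mathcal X$ and given vectors $h_1,h_2,\dots$, it sets
$$z_{j+1}=\Pi_{\mathcal X}\Big(z_j-\frac{R\,h_j}{(\sum_{i\le j}\|h_i\|^2)^{1/2}}\Big),\tag{1}$$
where $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$ and $0/0=0$.

> **Algorithm 2: Optimization via iterative truncation**
>
> Round $j=1,2,\dots$ queries $z_j$ repeatedly, in two phases. After each query, run Algorithm 1 on the samples of the current phase.
>
> 1. The first phase ends at the first certificate with $r\le\|c\|/2$. Set $\rho_j=\|c\|/2$.
> 2. The second phase uses fresh samples and ends at the first certificate with $r\le\rho_j$. Set $\hat g_j=c$ and apply (1) with $h_j=\hat g_j/\rho_j^2$.
>
> After $T$ queries, let $K$ be the number of finished rounds and $I=\sum_{j\le K}\rho_j^{-2}$. Let $U$ be the infimum of $\|c\|+r$ over the certificates of round $K+1$, with $U=\infty$ if there are none.
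>
> Output $z_{K+1}$ if $U^{-2}\ge I$. Otherwise output $I^{-1}\sum_{j\le K}\rho_j^{-2}z_j$.

We prove a more general statement than Theorem 1, in which the moments may depend on both the time and the query point.

**Proposition 5.** *Let the noise be symmetric. Fix $s>0$ and an integer $k\le T$ with $q:=k/(\lambda\sqrt T)\ge60$, and put $u=\ln(3/\delta)$. Each of the following implications holds with probability at least $1-\delta$.*

*(a) If at least $k$ queries of Algorithm 2 have $\mathbb E[\|g_t\|^2\mid\text{past}]\le s^2$, then $\Delta(\hat x)\lesssim Rs\sqrt u/q$.*

*(b) If $\nabla f$ is $L$-Lipschitz and at least $k$ queries have $\mathbb E[\|\xi_t\|^2\mid\text{past}]\le s^2$, then $\Delta(\hat x)\lesssim Rs\sqrt u/q+LR^2u/q^2$.*

**Remark.** For symmetric noise, part (a) addresses the question of Zhang et al. on iterate dependence. Part (b) concerns their second oracle, which controls the variance in place of the second moment. The algorithm does not know $s$, $k$ or $L$.

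**Remark.** We count oracle queries and allow exact arithmetic. Algorithm 1 can emit infinitely many certificates, but only when more than $4\lambda\sqrt n$ samples coincide. An implementation can halt below a small width $\theta_{\min}$. The same proof then gives Theorem 1 with $m_t$ replaced by $\max\{m_t,\theta_{\min}\}$, and the number of stages is logarithmic in $1/\theta_{\min}$.

### 3.1 Proof of Theorem 1

We use three lemmas about truncation, proved in Appendix A. The first says that samples near a point pull toward it and that the other samples cannot cancel this pull.

**Lemma 6.** *If $N$ samples lie within $\theta/2$ of $c$, then for every $c'$,*
$$\|\Psi_\theta(c)-\Psi_\theta(c')\|\ge N\min\{\|c-c'\|,\theta/2\}.$$

Call $y_1,\dots,y_n$ *balanced at* $\gamma$ if $\|\Psi_\theta(\gamma)\|\le\lambda\theta\sqrt n$ for all $\theta>0$.

**Lemma 7.** *If $n\le T$ independent samples are each symmetric about $\gamma$, they are balanced at $\gamma$ with probability at least $1-\delta/(3T^2)$.*

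**Lemma 8.** *Suppose the input of Algorithm 1 is balanced at $\gamma$.*

*(i) Every certificate satisfies $\|c-\gamma\|\le r$.*

*(ii) If at least $N_0\ge8\lambda\sqrt n$ samples lie within $a>0$ of $\gamma$, then some certificate has $r\le16a\lambda\sqrt n/N_0$.*

We now prove Proposition 5. Write $\gamma_j=\nabla f(z_j)$, and let $I_0>0$ be a deterministic number to be chosen in Step 4.

**Step 1: the certificates are valid.** Condition on the history at the start of a phase. The answers that the oracle would give at the current point at all remaining times are independent and symmetric about the gradient. The phase reads a prefix of them. Apply Lemma 7 with a union bound over starting times and prefix lengths. With probability at least $1-\delta/3$, every input to Algorithm 1 is balanced at the current gradient. On this event, Lemma 8(i) gives
$$\rho_j\le\|\gamma_j\|\le3\rho_j,\quad \|\hat g_j-\gamma_j\|\le\rho_j\quad(j\le K),\qquad \|\gamma_{K+1}\|\le U.\tag{2}$$

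**Step 2: the errors cancel.** Put $e_j=\hat g_j-\gamma_j$ if round $j$ finishes and $\|\hat g_j-\gamma_j\|\le\rho_j$. Otherwise put $e_j=0$.

Condition only on the history at the start of the second phase of round $j$. This fixes $z_j$, $\gamma_j$ and $\rho_j$. Reflect all remaining answers at $z_j$ through $\gamma_j$. This preserves their joint law and turns each certificate $(c,r)$ into $(2\gamma_j-c,r)$. The stopping rule reads only $r$, so the stopping time is unchanged and $e_j$ changes sign. Thus $e_j$ is conditionally symmetric.

Let
$$S_j=-\sum_{i\le j}\rho_i^{-2}\langle e_i,z_i-x^\star\rangle,\qquad I_j=\sum_{i\le j}\rho_i^{-2}\qquad (j\ge1),$$
where rounds whose second phase never starts contribute nothing. The $j$-th increment of $S_j/(2R)$ is conditionally symmetric and bounded by $1/\rho_j$. Hence $\exp(bS_j/(2R)-b^2I_j/2)$ is a supermartingale for each fixed $b$. Take $b=\sqrt{2u/I_0}$. The maximal inequality shows that, with probability at least $1-\delta/3$,
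$$S_K\le R\sqrt{2u}\,\big(I/\sqrt{I_0}+\sqrt{I_0}\big).$$
By (2), $\|h_j\|\le4/\rho_j$ and $e_j=\hat g_j-\gamma_j$ for $j\le K$. Convexity and the regret bound of Lemma 10 now give
$$\sum_{j\le K}\rho_j^{-2}\Delta(z_j)\le12R\sqrt I+S_K\le15R\sqrt{u/I_0}\,\max\{I,I_0\}.\tag{3}$$
It follows that
$$\max\{I,U^{-2}\}\ge I_0\quad\Longrightarrow\quad\Delta(\hat x)\le15R\sqrt{u/I_0}.\tag{4}$$
Indeed, if the output is $z_{K+1}$, its error is at most $2RU\le2R/\sqrt{I_0}$. Otherwise $I\ge I_0$, and we divide (3) by $I$ and apply Jensen's inequality.

**Step 3: accurate queries are not wasted.** Call a query *good* if it meets the moment bound in the hypothesis and $\|\xi_t\|\le2s$. By Markov's inequality, a query that meets the bound is good with conditional probability at least $3/4$. Apply the Azuma–Hoeffding inequality to the first $k$ such queries. The probability that the hypothesis holds and fewer than $k/2$ queries are good is at most $e^{-k/8}$. This is at most $\delta/3$, because $60\lambda\sqrt T\le k\le T$ implies $k\ge3600\lambda^2$. From now on, assume the hypothesis and exclude the three failure events.

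Put $\bar\rho_j=\rho_j$ for $j\le K$ and $\bar\rho_{K+1}=U$. We claim that a certificate of round $j$ that fails the stopping rule of its phase has $r>\bar\rho_j/3$.

- In a first phase, $3r>\|c\|+r$. The right side is at least $\|\gamma_j\|\ge\rho_j$ if $j\le K$, and at least $U$ if $j=K+1$.
- In a second phase, $r>\rho_j$. If $j=K+1$, the certificate that ended the first phase shows that $U\le3\rho_j$.

Consider a phase of round $j$ with $n$ queries, of which $k'\ge1$ are good. Suppose $k'-1\ge8\lambda\sqrt n$. Apply Lemma 8(ii) to the first $n-1$ samples with $a=2s$. It gives a certificate with $r\le32s\lambda\sqrt n/(k'-1)$. This certificate did not end the phase, so the claim gives $k'-1\le96s\lambda\sqrt n/\bar\rho_j$. Whether or not $k'-1\ge8\lambda\sqrt n$, we therefore have
$$k'\le\lambda\sqrt n\,(9+96s/\bar\rho_j).$$

Let $K'$ be the number of finished rounds that contain a good query. Each round has at most two phases, and the phase lengths sum to $T$. Summing and applying Cauchy–Schwarz gives
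$$\frac k2\le\lambda\sqrt{2T}\Big(9\sqrt{K'+1}+96s\sqrt{I+U^{-2}}\Big).\tag{5}$$

**Step 4: the choice of $I_0$.** Suppose $\max\{I,U^{-2}\}<I_0$. Since $q\ge60$, (5) implies
$$q/5\le9\sqrt{K'}+136s\sqrt{I_0}.\tag{6}$$

In case (a), each finished round with a good query has $\rho_j\le\|\gamma_j\|\le s$. Hence $K'\le s^2I<s^2I_0$, and (6) is false for $\sqrt{I_0}=q/(1000s)$.

In case (b), smoothness gives $\Delta(z_j)\ge\|\gamma_j\|^2/(2L)\ge\rho_j^2/(2L)$. Then (3) yields $K'\le K\le30LR\sqrt{uI_0}$. So (6) is false for
$$\sqrt{I_0}=c_0\min\Big\{\frac qs,\ \frac{q^2}{LR\sqrt u}\Big\},$$
where $c_0$ is a small absolute constant.

With these choices the premise of (4) holds, which proves Proposition 5.

To deduce Theorem 1, note that $\|\nabla f\|\le m_{(1)}$ everywhere, by Jensen's inequality. So $\Delta(\hat x)\le2Rm_{(1)}$ always. This suffices if $\Phi=m_{(1)}$, or if the minimum defining $\Phi$ is attained at some $k<60\lambda\sqrt T$. Otherwise apply Proposition 5(a) with the minimizing $k$ and $s=m_{(k)}$. ∎

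### 3.2 Proof of Theorem 2

Without symmetry, truncation is biased. We use weights computed from past queries instead. The weight is the inverse of the estimated second moment, with no square root.

> **Algorithm 3: Inverse-moment weighting**
>
> Set $\tau=MT^{-1/6}$, $\beta=T^{-2/3}$ and $v_1=M^2+\tau^2$. At time $t$, query $z_t$, put $w_t=1/v_t$, apply (1) with $h_t=w_tg_t$, and set
> $$v_{t+1}=(1-\beta)v_t+\beta(\|g_t\|^2+\tau^2).$$
> With $W_t=\sum_{i\le t}w_i$, output $W_T^{-1}\sum_tw_tz_t$.

Rescale so that $M=1$. Then $\beta=\tau^4\le1/2$ and $v_t\ge\tau^2$, so $\beta w_t^2\le1$. Let $\mathbb E_t$ denote expectation given the history before $g_t$, and let $Y_t=\|g_t\|^2$. Regularity gives $\mathbb E_tY_t^2\le2$.

**The weighted noise is bounded by the total weight.** We have $v_{t+1}\ge(1-\beta)(v_t+\beta Y_t)$, and $1/(1+x)\le1-x+x^2$ for $x\ge0$. Therefore
$$(1-\beta)\mathbb E_tw_{t+1}\le w_t-\beta m_t^2w_t^2+2\beta^2w_t^3 .$$
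Using $w_{t+1}\le2w_t$ and $\beta w_t^2\le1$, we get
$$m_t^2w_t^2\le(w_t-\mathbb E_tw_{t+1})/\beta+4w_t .$$
For fixed $A>0$, the indicator $\mathbf 1\{W_t\le A\}$ is known before $g_t$ and is nonincreasing in $t$. Multiply by it, take expectations and telescope. Since $w_1\le1$,
$$\mathbb E\sum_t\mathbf 1\{W_t\le A\}\|h_t\|^2\le T^{2/3}+4A .$$
Put $Z(A)=\sum_t\mathbf 1\{W_t\le A\}w_t\Delta(z_t)\ge0$. Convexity, unbiasedness, Lemma 10 and Jensen's inequality give
$$\mathbb EZ(A)\le3R\sqrt{T^{2/3}+4A}.\tag{7}$$

**The total weight is large.** Let $a_t^2=m_t^2+\tau^2$ and $d_t=\mathbb Ev_t-a_t^2$. Then $|d_1|\le1$ and
$$d_{t+1}=(1-\beta)d_t+m_t^2-m_{t+1}^2 .$$
The variation bound gives $\sum_t|d_t|\le5/\beta$. Hence
$$\mathbb E\sum_t v_t/a_t^2\le T+5/(\beta\tau^2)=6T .$$
By Cauchy–Schwarz,
$$(T/H_\tau)^2\le\Big(\sum_t1/a_t\Big)^2\le W_T\sum_tv_t/a_t^2 .$$
Markov's inequality now shows that $W_T\ge A_0:=T/(120H_\tau^2)$ with probability at least $0.95$.

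**Combining the two bounds.** Since $H_\tau\le2$, we have $A_0\ge T/480$. So (7) gives $\mathbb EZ(A)\lesssim R\sqrt A$ for $A\ge A_0$. When $2^{j-1}A_0\le W_T<2^jA_0$, convexity gives $\Delta(\hat x)\le Z(2^jA_0)/(2^{j-1}A_0)$. Thus
$$\mathbb E\big[\Delta(\hat x)\mathbf 1\{W_T\ge A_0\}\big]\lesssim\sum_{j\ge1}\frac{R}{\sqrt{2^jA_0}}\lesssim\frac{RH_\tau}{\sqrt T}.$$
A second use of Markov's inequality, with failure probability $0.05$, finishes the proof. ∎

## 4 Lower Bounds

Both proofs draw the noise laws at random and hide them from the algorithm. Let $\mathcal X=[-R,R]$. For $\varepsilon>0$ and $z\in\{\pm R,\pm R/3\}$, put
$$f_z(x)=\varepsilon\sqrt{(x-z)^2+R^2},\qquad \mu_t=f_z'(x_t)\in[-\varepsilon,\varepsilon].$$
A hidden variable $\omega$, whose law does not depend on $z$, specifies the law of each $g_t$ as a function of $\mu_t$. Let $P_z$ be the law of the transcript, including the algorithm's randomness and averaged over $\omega$. Let $P_0$ be its law when every $\mu_t$ is replaced by $0$. The following reduction is proved in Appendix B.

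**Lemma 9.** *Suppose $\mathrm{TV}(P_z,P_0)\le1/20$ for all four $z$, and $\Pr(\omega\in\Omega)\ge0.99$. Then for some $z$ and some fixed $\omega\in\Omega$, we have $\Delta(\hat x)\ge\varepsilon R/20$ with probability at least $0.69$.*

**Remark.** Theorem 3 shows that a logarithmic loss against the baseline is unavoidable for symmetric noise. For $m_{(k)}=\max\{k,\sqrt T\}$ we have $\Phi=\sqrt T$, whereas $H/\sqrt T\lesssim\sqrt T/\ln T$.

### 4.1 Proof of Theorem 3

Set $S=\Phi\sqrt T/80$ and $\varepsilon=\Phi/3000$. Let $g_t=\mu_t+\xi_t$, where the $\xi_t$ are independent with density
$$p(x)=S^{-1}\cos^2\big(\pi x/(2S)\big),\qquad |x|\le S .$$
Take $\omega=(r_1,\dots,r_T)$ with $r_t=|\xi_t|$. Given $\omega$, the noise at time $t$ is $\pm r_t$ with equal probabilities, so it is symmetric.

**The transcripts are close.** We have $\int((\sqrt p)')^2=\pi^2/(4S^2)$. So the Hellinger affinity between $p$ and any shift of $p$ by at most $\varepsilon$ is at least $1-\pi^2\varepsilon^2/(8S^2)$. This holds after every history. Integrating out the answers from last to first shows that the affinity of $P_z$ and $P_0$ is at least $1-T\pi^2\varepsilon^2/(8S^2)$. Therefore
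$$\mathrm{TV}(P_z,P_0)\le\frac{\pi\varepsilon\sqrt T}{2S}<\frac1{20}.$$

**The levels fit.** Since $p$ decreases on $[0,S]$, we have $\Pr(r_t\le vS)\ge v$ for $v\in[0,1]$. If $40k\le T$, the number of $r_t$ below $40kS/T$ is binomial with mean at least $40k$. By Chernoff's bound, the $k$-th smallest value $r_{(k)}$ exceeds $40kS/T$ with probability at most $e^{-5k}$. If $40k>T$, it never does. So with probability at least $0.99$,
$$r_{(k)}\le\frac{40kS}{T}=\frac{\Phi k}{2\sqrt T}\le\frac{m_{(k)}}2\qquad\text{for all }k .$$

Let $\Omega$ be this event, and fix the $z$ and $\omega$ given by Lemma 9. Assign the level $m_{(k)}$ to the time with the $k$-th smallest $r_t$. Since $\varepsilon\le m_{(1)}/3000$, we have $\mu_t^2+r_t^2<m_t^2$ at every query point.

To make the second moments exact, replace $r_t$ with probability $1/(100T)$ by a larger magnitude, chosen so that $\mathbb Eg_t^2=m_t^2$. The noise stays symmetric, and the transcript changes with probability at most $0.01$. The error is then at least $\varepsilon R/20$ with probability at least $0.68$. ∎

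### 4.2 Proof of Theorem 4

We divide time into blocks and give each block a hidden low or high level. A high block contains rare spikes, and its ordinary answers are biased in the wrong direction. When $\kappa$ is large, most high blocks show no spike, and their bias cancels the signal from the low blocks.

**The construction.** Rescale so that $M=1$, and set
$$s=\kappa\tau,\qquad p=s^4,\qquad \ell=\lceil Ts^2\rceil,\qquad \varepsilon=\frac{s}{50\sqrt T}.$$
From $\tau=\kappa^{-4/3}T^{-1/6}$ and $2\le\kappa\le T^{1/16}$ we obtain
$$T^{-1/4}\le\tau\le s\le T^{-1/6},\quad Ts^8=\tau^2,\quad s^6\le\tau^4,\quad \ell\le2Ts^2,\quad p\ell\le\frac2{\kappa^2}\le\frac12 .\tag{8}$$

Cover $\{1,\dots,T\}$ by consecutive blocks of length $\ell$, extending the last one beyond $T$ if needed. Put $Q=(1-p)^\ell\ge1/2$. Label the blocks independently, *low* with probability $Q/(1+Q)$ and *high* otherwise. The labels form $\omega$. Each answer has a magnitude and a random sign, as follows.

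- In a low block, the magnitude is $\tau$ and the sign has mean $\mu_t/\tau$.
- In a high block, with probability $1-p$ the magnitude is $\tau$ and the sign has mean $-\mu_t/\tau$. With probability $p$ the answer is a *spike*, with magnitude $1/s$ and a sign of mean $(2-p)\mu_t/s^3$.

By (8), all these means lie in $[-1,1]$. In both cases $\mathbb Eg_t=\mu_t$.

**The noise is regular.** The second moment is $\tau^2$ in a low block and $(1-p)\tau^2+s^2$ in a high block, at every query point. Both are at most $1$ for large $T$. The variance of $g_t^2$ is at most $p/s^4=1$. There are at most $T/\ell\le s^{-2}$ block boundaries, and each changes $m_t^2$ by at most $s^2$. So every $\omega$ gives regular noise.

Let $\Omega$ be the event that at least $T/4$ of the times $1,\dots,T$ are low. The number of low times has mean at least $T/3$ and variance at most $T\ell/4$. Chebyshev's inequality gives $\Pr(\Omega)\ge1-72s^2\ge0.99$ for large $T$. On $\Omega$ we have $H_\tau\le8\tau$.

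**The transcripts are close.** Reveal in advance the algorithm's randomness and all the magnitudes, including those after time $T$. This can only increase the Kullback–Leibler divergence, and these variables have the same law under $P_z$ and $P_0$. Under $P_0$ the signs are independent fair coins.

Let $b_t$ be the mean of the $t$-th sign under $P_z$, given the revealed variables and the earlier signs. A sign of mean $b$ has divergence between $b^2/2$ and $b^2$ from a fair coin. By the chain rule,
$$\mathrm{KL}(P_z\|P_0)\le\sum_t\mathbb Eb_t^2 .$$
We split this sum into three parts.

*Spikes.* Their expected number is at most $pT$, and each has $|b_t|\le2\varepsilon/s^3$. They contribute at most $4T\varepsilon^2/s^2$.

*Other times in blocks with a spike.* Their expected number is at most $Tp\ell$, and each has $|b_t|\le\varepsilon/\tau$. They contribute at most $Tp\ell\varepsilon^2/\tau^2$.

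*Blocks without a spike.* Write $\zeta=1$ if the block is low and $\zeta=-1$ if it is high. The events "low" and "high without a spike" both have probability $Q/(1+Q)$. So at the start of such a block, $\zeta$ is conditionally uniform. Within the block, $b_t=\hat\zeta_t\mu_t/\tau$, where $\hat\zeta_t$ is the posterior mean of $\zeta$.

Condition on everything known at the start of the block, and let $J_t$ be the mutual information between $\zeta$ and the signs in the block before time $t$. It equals the expected divergence of the posterior from the uniform law, so $J_t\ge\mathbb E\hat\zeta_t^2/2$. It is also at most the expected divergence of those signs, given $\zeta$, from fair coins, so $J_t\le\ell\varepsilon^2/\tau^2$. Hence $\mathbb Eb_t^2\le2\ell\varepsilon^4/\tau^4$.

Adding the three parts and using (8),
$$\mathrm{KL}(P_z\|P_0)\le\frac{4}{50^2}+\frac{2Ts^8}{50^2\tau^2}+\frac{4s^6}{50^4\tau^4}\le\frac{10}{50^2}.$$
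Pinsker's inequality gives $\mathrm{TV}(P_z,P_0)<1/20$. By Lemma 9, there is a regular instance with $H_\tau\le8\tau$ on which, with probability at least $0.69$,
$$\Delta(\hat x)\ge\frac{\varepsilon R}{20}=\frac{\kappa\tau R}{1000\sqrt T}\ge\frac{\kappa RH_\tau}{8000\sqrt T}.\qquad∎$$

## 5 Conclusion

We determined when the harmonic-mean baseline can be reached without knowing the noise levels. Under symmetry, iterative truncation reaches it up to logarithmic factors for every sequence of levels. Under the regularity condition of Zhang et al., a floor of order $MT^{-1/6}$ is necessary and sufficient.

A factor $\sqrt{\ln T}$ remains between Theorems 1 and 3. Our result for iterate-dependent levels requires symmetry. Finally, the noise in Theorem 3 is not Gaussian, and the results of Compton and Valiant (2024) suggest that Gaussian noise allows faster rates.

## Appendix A: Proofs for Upper Bounds

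### A.1 Proof of Lemma 6

Assume $c'\ne c$, and let $e$ be the unit vector from $c$ toward $c'$. Projection onto a convex set is a monotone map. So for each $i$, the function
$$v\mapsto\langle\psi_\theta(y_i-c-ve),e\rangle$$
is nonincreasing. If $\|y_i-c\|\le\theta/2$, no truncation occurs for $0\le v\le\theta/2$, and the function has slope $-1$ there. Summing over $i$ gives
$$\langle\Psi_\theta(c)-\Psi_\theta(c'),e\rangle\ge N\min\{\|c-c'\|,\theta/2\}.\qquad∎$$

### A.2 Proof of Lemma 7

By symmetry and independence, we may write $y_i-\gamma=\epsilon_iv_i$, where the $\epsilon_i$ are fair signs independent of each other and of the vectors $v_i$. Condition on the $v_i$, and assume they are not all zero, since otherwise the claim is trivial. Then
$$\frac{\Psi_\theta(\gamma)}\theta=\sum_i\epsilon_i\frac{v_i}{\max\{\theta,\|v_i\|\}} .$$
Between consecutive nonzero values of $\|v_i\|$, this is affine in $1/\theta$. It is constant below the smallest such value and proportional to $1/\theta$ above the largest. Its norm is therefore maximized at one of these values, of which there are at most $n$.

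At each of them we have a signed sum of $n$ vectors of norm at most $1$. Its expected norm is at most $\sqrt n$, and changing one sign changes its norm by at most $2$. By McDiarmid's inequality, the norm exceeds $\lambda\sqrt n$ with probability at most $e^{-(\lambda-1)^2/2}=\delta/(3T^3)$. A union bound finishes the proof. ∎

### A.3 Proof of Lemma 8

(i) When a certificate is emitted, $\|\Psi_\theta(c)-\Psi_\theta(\gamma)\|\le2\lambda\theta\sqrt n$. Lemma 6 gives $\min\{\|c-\gamma\|,\theta/2\}\le r$. Since $N>4\lambda\sqrt n$, we have $r<\theta/2$. Hence $\|c-\gamma\|\le r$.

(ii) It suffices to find a certificate with $\theta\le8a$ and $N\ge N_0$. In the first stage, all samples lie within $\theta/2$ of their mean. So the center does not move, $\Psi_\theta(c)=0$, and a certificate with $N=n$ is emitted. If the initial width is at most $8a$, we are done.

Otherwise we show by induction that every stage with $\theta\ge4a$ emits a certificate with $N\ge N_0$. The last such stage has $\theta<8a$.

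Consider a stage after the first with $\theta\ge4a$. By the proof of (i), applied at the previous width $2\theta$, it starts at a point $c_{\rm in}$ with $\|c_{\rm in}-\gamma\|<\theta$. At least $N_0$ samples lie within $\theta/4$ of $\gamma$, and $2\lambda\theta\sqrt n/N_0\le\theta/4$. So Lemma 6, applied at $\gamma$, shows that
$$\|\Psi_\theta(c')\|\le\lambda\theta\sqrt n\quad\Longrightarrow\quad\|c'-\gamma\|\le\theta/4.\tag{9}$$

The map $-\Psi_\theta$ is the gradient of the Huber loss
$$\mathcal L(c)=\sum_i\int_0^{\|y_i-c\|}\min\{v,\theta\}\,dv .$$
This loss is convex and coercive, and its gradient is $n$-Lipschitz. Let $c^\star$ be a minimizer. By (9), $\|c_{\rm in}-c^\star\|\le5\theta/4$.

The stage performs $n$ gradient steps of size $1/n$. Lemma 11 gives $\|\Psi_\theta(c)\|\le(5/4)\theta\sqrt n\le\lambda\theta\sqrt n$ at its end. By (9) again, $\|c-\gamma\|\le\theta/4$. Hence $N\ge N_0$, and the stage emits a certificate. ∎

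## Appendix B: Proof for Lower Bounds

**Proof of Lemma 9.** The four intervals $\{x:|x-z|<R/3\}$ are disjoint. One of them therefore contains $\hat x$ with $P_0$-probability at most $1/4$, and so with $P_z$-probability at most $0.3$. Outside this interval,
$$f_z(x)-f_z(z)\ge(\sqrt{10}/3-1)\varepsilon R\ge\varepsilon R/20 .$$
With probability at least $0.69$, the error is this large and $\omega\in\Omega$. By averaging, some fixed $\omega\in\Omega$ has conditional probability at least $0.69$ of this error. ∎

## Appendix C: Toolbox

Both lemmas are standard.

**Lemma 10.** *The iterates (1) satisfy, for every $n$,*
$$\sum_{j\le n}\langle h_j,z_j-x^\star\rangle\le3R\Big(\sum_{j\le n}\|h_j\|^2\Big)^{1/2}.$$

*Proof.* Discard any initial zero vectors. Put $G_j=\sum_{i\le j}\|h_i\|^2$ and $\eta_j=R/\sqrt{G_j}$. Since projection is nonexpansive,
$$\langle h_j,z_j-x^\star\rangle\le\frac{\|z_j-x^\star\|^2-\|z_{j+1}-x^\star\|^2}{2\eta_j}+\frac{\eta_j}2\|h_j\|^2 .$$
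The step sizes are nonincreasing and $\mathcal X$ has diameter $2R$. So the first terms sum to at most $2R^2/\eta_n=2R\sqrt{G_n}$. The second terms sum to at most $R\sqrt{G_n}$, because $\|h_j\|^2/\sqrt{G_j}\le2(\sqrt{G_j}-\sqrt{G_{j-1}})$. ∎

**Lemma 11.** *Let $\mathcal L$ be convex with a $B$-Lipschitz gradient and a minimizer $c^\star$. After $k$ gradient steps of size $1/B$ from $c_{\rm in}$, the iterate $c$ satisfies $\|\nabla\mathcal L(c)\|\le B\|c_{\rm in}-c^\star\|/\sqrt k$.*

*Proof.* Theorem 3.1 of Beck and Teboulle (2009) gives $\mathcal L(c)-\mathcal L(c^\star)\le B\|c_{\rm in}-c^\star\|^2/(2k)$. Smoothness gives $\|\nabla\mathcal L(c)\|^2\le2B(\mathcal L(c)-\mathcal L(c^\star))$. Combining the two proves the claim. ∎
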